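# MATROIDS, PSEUDO BOOLEAN FUNCTIONS, AND THE LIMITS OF LEARNING FROM POSITIVE EXAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Every matroid of rank $\ell$, linear or not, is shown to have a representation by boolean functions of $K$ variables with degree $(1/\ell+o(1))K$. This yields a converse to the polynomial method in characteristic zero. For any finite set $L$ of nonzero integers, the largest matrix of rank $r$ with zero diagonal and all other entries in $L$ has order either $O(r^2)$ or at least $r^{3-o(1)}$, and an integrality condition decides which. Consequently, learning from positive examples that a polynomial of degree $k$ takes one of three given integer values requires $n^{3k-o(1)}$ examples, for every choice of the values and every representation of the learned knowledge.

## 1. Introduction

Working in the model of Valiant [1], Shvaytser [2] proved that the solution sets of multilinear equations of degree $d$ in $n$ boolean variables are learnable from $O(n^d)$ positive examples. His applications to threshold functions and to restricted DNF formulae have a common form. The concept says that a polynomial $P$ of degree $k$ takes a value in a set $L$, and it is learned through the equation $\prod_{t\in L}(P-t)=0$, of degree $k|L|$. One lesson of [2] is that an apparent difficulty in learning may disappear when the representation is changed. It is therefore natural to ask whether some other representation improves on this product.

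The question leads to matrices of low rank with a constant diagonal and few values off the diagonal, which were studied by Bukh [3]. With $m$ such values and rank $r$, the product equation bounds the order by $O(r^m)$. Over the integers this is often far from the truth, because equations modulo a prime power may have smaller degree, as in the work of Frankl and Wilson [4]. Bukh determined when the order is linear in $r$, and showed that for integer entries it is otherwise at least quadratic. For three values, cubic order requires certain interpolation coefficients to be integers, a condition familiar from sets with few distances [5]. The classical cubic examples come from arithmetic progressions and from geometries over finite fields, and cover only special triples. Rakhmonov and Yip [6] recently treated three values over a prime field. No integrality condition arises there, and low rank modulo a prime does not imply low real rank.

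We show that quadratic equations modulo prime powers are the only obstacle to the exponent 3, for every finite set of integers (Theorem 7). This completes the determination of the exponent for three integer values. In particular, the integrality condition is sufficient. For learning, let $L=\{t_0,t_1,t_2\}$ be any three real numbers. We show that the number of examples needed is $n^{3k-o(1)}$ if $(t_2-t_0)/(t_1-t_0)$ is rational, and $\Theta(n^{2k})$ if it is not (Theorem 9). In both cases the algorithm of [2] attains the best possible exponent.

The main tool removes the dependence on finite fields. We prove that boolean functions of low degree can be glued at a negligible cost in degree. As a result, every matroid of every rank can play the part of a finite geometry (Theorem 3). So can certain more general systems, which we construct with the help of a decomposition theorem of Keevash [7].

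## 2. Definitions

A *pseudo boolean function* is a real function on $\{0,1\}^K$. Its *degree* is that of its multilinear expansion. It is *boolean* if its values are 0 and 1, and we then identify it with the set on which it equals 1.

Let $L$ be a finite set of real numbers. The class $\mathcal C(L,k)$ consists of the concepts $\{x\in\{0,1\}^n : P(x)\in L\}$, where $P$ is a real polynomial of degree at most $k$. Throughout, $L$ and $k$ are fixed.

We use the learning model of [2]. The learner receives independent examples from an unknown distribution on the concept. Its output must never accept a vector outside the concept. With probability at least $1-1/h$, the positive examples that it rejects must have total probability less than $1/h$. The *sample complexity* is the least number of examples that suffices for $h=2$, with no restriction on running time or representation.

Let $w\notin L$. We write $N_{L,w}(r)$ for the largest order of a real square matrix of rank at most $r$ with $w$ on the diagonal and all other entries in $L$. Adding a constant to all entries changes the rank by at most one, so the case $w=0$ considered in [3] is the general one.

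For integer $L$ and $w$, we say that $w$ is *$s$-dependent* on $L$ if there are integers $\mu_t$ with

$$\sum_{t\in L}\mu_t\,t^j=w^j,\qquad j=0,\dots,s. \tag{1}$$

This property is unchanged when $L$ and $w$ are translated by the same integer.

A *witness* for $(L,w)$ is a pseudo boolean function $f$ of $K\ge1$ variables with $f(0)=w$ and $f(z)\in L$ for all $z\ne0$. Its *ratio* is $K/\deg f$. The ratio is at most $|L|$, since $\prod_{t\in L}(f-t)$ is a nonzero multiple of the indicator of $0$, which has degree $K$.

## 3. Gluing boolean functions of low degree

Let $X=\{0,1\}^K$. We call the elements of $X$ *letters* and those of $X^e$ *words*. For a function $g$ on $X$, put $g^{\otimes e}(z_1,\dots,z_e)=\prod_s g(z_s)$.

For subsets $A_0,\dots,A_j$ and $S_1,\dots,S_j$ of $X$, define a function of words by

$$\langle A_0^*S_1A_1^*\cdots S_jA_j^*\rangle=\sum_{s_1<\dots<s_j}\ \prod_{i=1}^j S_i(z_{s_i})\ \prod_{i=0}^j\ \prod_{s_i<s<s_{i+1}}A_i(z_s),$$

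where $s_0=0$, $s_{j+1}=e+1$, and $s_1,\dots,s_j$ range over $1,\dots,e$. It counts the ways of matching the word to the pattern. If every $A_i$ has degree at most $d$, then for arbitrary sets $S_i$,

$$\deg\,\langle A_0^*S_1A_1^*\cdots S_jA_j^*\rangle\le ed+jK. \tag{2}$$

Thus a bounded number of arbitrary tests costs almost nothing in a long word. A similar economy appears in the biclique coverings of Shigeta and Amano [8].

**Theorem 1:** Let $A,B$ be boolean functions on $X$ of degree at most $d$. For every $e$ there is a boolean function $C$ on $X^e$, of degree at most $ed+2K$, such that

$$C\cdot A^{\otimes e}=C\cdot B^{\otimes e}=A^{\otimes e}\cdot B^{\otimes e}.$$

**Proof:** Let $a=A\setminus B$ and $b=B\setminus A$, and put

$$C=\langle A^*\rangle-\langle B^*aA^*\rangle+\langle A^*bB^*aA^*\rangle .$$

The degree bound follows from (2). All the functions involved vanish on a word with a letter outside $A\cup B$, and none changes when letters of $A\cap B$ are deleted. So we may consider words with letters in $a\cup b$ only.

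Write $a^+$ for a nonempty run of letters of $a$, and $a^*$ for a possibly empty run. The three terms are the indicators of the forms $a^*$, $b^*a^+$ and $a^*b^+a^+$. Hence $C$ equals 1 on the empty word and on the form $a^+b^+a^+$, and equals 0 elsewhere. The functions $A^{\otimes e}$ and $B^{\otimes e}$ are the indicators of $a^*$ and $b^*$. Any two of these three sets meet exactly in the empty word. □

**Theorem 2:** Let $Y_1,\dots,Y_m\subseteq X$. Let $h_1,\dots,h_m$ be boolean functions on $X$ of degree at most $d$, with $h_i=h_j$ on $Y_i\cap Y_j$. For every $\delta>0$ there are $e$ and a boolean function $\Lambda$ on $X^e$, of degree at most $(d+\delta)e$, such that $\Lambda=h_i^{\otimes e}$ on $Y_i^e$ for all $i$.

**Proof:** The case $m=1$ is trivial. Let $m=2$, $A=h_1$ and $B=h_2$.

Assume first that there is a boolean function $C$ on $X$, of degree at most $d$, with $CA=CB=AB$. A letter outside $A\cap B$ then lies in at most one of $A,B,C$. Let $a,b,c$ be the sets of letters that lie only in $A$, only in $B$, and only in $C$. Put

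$$a_2=a\cap Y_2,\qquad b_2=b\cap Y_2,\qquad b_1=b\setminus Y_2,$$

and define

$$\Lambda=\langle A^*\rangle-\langle A^*a_2B^*\rangle+\langle A^*b_2B^*\rangle+\langle A^*a_2C^*b_1B^*\rangle. \tag{3}$$

Its degree is at most $ed+2K$.

As before, delete the letters of $A\cap B$. All four terms vanish unless the remaining word consists of $i$ letters of $a$, then $j$ letters of $c$, then $l$ letters of $b$. For such a word, let $\alpha=1$ if $i>0$ and the last letter of $a$ is in $a_2$. Let $\beta=1$ if $l>0$ and the first letter of $b$ is in $b_2$. Otherwise let these numbers be 0. Then

$$\Lambda=\begin{cases}1-\alpha & j=0,\ l=0,\\ -\alpha+\beta+\alpha(1-\beta)=\beta(1-\alpha) & j=0,\ l>0,\\ 0 & j>0,\ l=0,\\ \alpha(1-\beta) & j>0,\ l>0.\end{cases}$$

So $\Lambda$ is boolean.

Since $A=B$ on $Y_1\cap Y_2$, no letter of $Y_1$ lies in $a_2\cup b_2$. On $Y_1^e$ only the first term of (3) survives, and $\Lambda=A^{\otimes e}$. On $Y_2^e$ we have $\alpha=1$ exactly when $i>0$, and $\beta=1$ exactly when $l>0$. There $\Lambda=1$ exactly when $i=j=0$, which says that $\Lambda=B^{\otimes e}$.

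To remove the assumption on $C$, first pass to $X^{e_1}$, with the functions $h_i^{\otimes e_1}$ and the sets $Y_i^{e_1}$. Theorem 1 supplies $C$, with $d$ replaced by $e_1d+2K$. Applying (3) to words of $e_2$ such letters gives the required function on $X^{e_1e_2}$, of degree at most

$$e_2(e_1d+2K)+2e_1K=e_1e_2\left(d+\frac{2K}{e_1}+\frac{2K}{e_2}\right).$$

Taking $e_1,e_2$ large proves the case $m=2$.

For $m>2$, induction gives a function $\Lambda'$ on some $X^{e'}$ for the first $m-1$ sets, of degree at most $(d+\delta/2)e'$. The functions $\Lambda'$ and $h_m^{\otimes e'}$ agree on the intersection of $\bigcup_{i<m}Y_i^{e'}$ with $Y_m^{e'}$. Apply the case of two sets to them, with $\delta e'/2$ in place of $\delta$. □

### 3.1. Representations of matroids

A *closure system* on $E=\{1,\dots,\nu\}$ is a family $\mathcal F$ of subsets that contains $E$ and is closed under intersection. The smallest member containing $T$ is denoted by $\mathrm{cl}(T)$. Let $E_i=\{1,\dots,i\}$ and $\mathcal F_i=\{F\cap E_i:F\in\mathcal F\}$. A set $T\subseteq E_i$ belongs to $\mathcal F_i$ exactly when $\mathrm{cl}(T)\cap E_i=T$.

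We call $\mathcal F$ *orderly of rank $\ell$* if:

(a) $\mathcal F_\ell$ contains every subset of $E_\ell$, and $\mathrm{cl}(E_\ell)=E$.

(b) Whenever $i>\ell$, $T\in\mathcal F_{i-1}$, $i\notin\mathrm{cl}(T)$ and $T\cup\{i\}\notin\mathcal F_i$, there is $j<i$ with $\mathrm{cl}(T\cup\{j\})=\mathrm{cl}(T\cup\{i\})$.

The flats of a matroid of rank $\ell\ge1$ are orderly of rank $\ell$ if a basis is listed first. Indeed, under the hypothesis of (b) some $j<i$ lies in $\mathrm{cl}(T\cup\{i\})\setminus\mathrm{cl}(T)$, and the exchange axiom gives the conclusion. The next proof adds one element at a time, in the manner of Crapo's theory of extensions [9].

**Theorem 3:** Let $\mathcal F$ be orderly of rank $\ell$, and let $\varepsilon>0$. There are $K$ and boolean functions $g_1,\dots,g_\nu$ on $\{0,1\}^K$, of degree at most $(1/\ell+\varepsilon)K$, such that

$$T(z)=\{i:g_i(z)=1\}$$

belongs to $\mathcal F$ for every $z$, and equals $E$ if and only if $z=0$.

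**Proof:** We prove the statement for $\mathcal F_i$, $E_i$ and all $\varepsilon$, by induction on $i\ge\ell$. For $i=\ell$ take $K=\ell$ and $g_j=1-z_j$.

Let $i>\ell$, and let $g_1,\dots,g_{i-1}$ be given for $\mathcal F_{i-1}$ and $\varepsilon/2$. Each $T\in\mathcal F_{i-1}$ is of one of three kinds.

1. $i\notin\mathrm{cl}(T)$ and $T\cup\{i\}\in\mathcal F_i$. Then both $T$ and $T\cup\{i\}$ belong to $\mathcal F_i$.
2. $i\in\mathrm{cl}(T)$. Then $T\cup\{i\}\in\mathcal F_i$, and we put $h_T=1$.
3. Condition (b) supplies an index $j$. Then $T\in\mathcal F_i$ and $j\notin T$, and we put $h_T=g_j$.

For $T$ of the second or third kind, let $Y_T=\{z:T(z)\supseteq T\}$. On $Y_T$, the function $h_T$ is the indicator of the event $i\in\mathrm{cl}(T(z))$. This is clear for the second kind. For the third, a member of $\mathcal F$ containing $T$ contains $i$ exactly when it contains $j$, and $j\in\mathrm{cl}(T(z))$ exactly when $j\in T(z)$.

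The functions $h_T$ therefore agree on the intersections of the sets $Y_T$. Theorem 2, with $\delta=\varepsilon K/2$, gives a function $\Lambda$. We take

$$g_1^{\otimes e},\ \dots,\ g_{i-1}^{\otimes e},\ \Lambda$$

as the new functions of $eK$ variables. They satisfy the degree bound.

On a word $(z_1,\dots,z_e)$, the first $i-1$ functions define the set $T=\bigcap_sT(z_s)\in\mathcal F_{i-1}$. If $T$ is of the first kind, either value of $\Lambda$ gives a member of $\mathcal F_i$. Otherwise the word lies in $Y_T^e$, where $\Lambda=h_T^{\otimes e}$. This value is 1 for the second kind. It is 0 for the third, because $j\notin T$. Again we obtain a member of $\mathcal F_i$.

Finally, $T=E_{i-1}$ exactly for the zero word, and $E_{i-1}$ is of the second kind by (a). □

**Corollary 3.1:** For a matroid with rank function $\rho$, these functions satisfy, for every $S\subseteq E$,

$$\left|\frac1K\deg\prod_{i\in S}g_i-\frac{\rho(S)}{\ell}\right|\le\ell\varepsilon .$$

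**Proof:** The product over $S$ equals the product over a basis of $S$, which gives the upper bound. Multiplying by $\ell-\rho(S)$ further functions gives the indicator of $0$, of degree $K$. This gives the lower bound. □

Dimensions of subspaces cannot approximate every matroid in this way, since they obey Ingleton's inequality [10], which the Vámos matroid violates.

**Corollary 3.2:** Let $\mathcal F$ be orderly of rank $\ell$. Suppose that its points have real weights $u_i$, that $E$ has total weight $w\notin L$, and that every other member of $\mathcal F$ has total weight in $L$. Then $(L,w)$ has witnesses of ratio at least $\ell-\varepsilon$, for every $\varepsilon>0$.

**Proof:** Take $f=\sum_iu_ig_i$. □

## 4. A construction of weighted closure systems

In this section $L$ and $w\notin L$ are integer, and $w$ is 2-dependent on $L$. We construct a system of rank 3 to which Corollary 3.2 applies.

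We have $|L|\ge3$, since otherwise (1) would force $\prod_{t\in L}(w-t)=0$. After a translation, we may assume that $0\in L$ and that $U=L\setminus\{0\}$ has elements of both signs.

Each point will have a *type* $u\in U$, which is also its weight. A set of points has a *type vector* $b\in\mathbb Z^U$, where $b_u$ counts its points of type $u$. The weight of any $b\in\mathbb Z^U$ is $\sum_u ub_u$. We call $b$ *legal* if it is nonnegative and its weight is in $L$. Fix $\gamma\in\mathbb Z^U$ with positive entries and weight 0, and put

$$\Gamma=\gamma\gamma^T,\qquad D=\mathrm{diag}(\gamma),\qquad Q(b)=bb^T-\mathrm{diag}(b).$$

The matrix $Q(b)$ counts ordered pairs of distinct points by their types. Let $\mathcal A$ be the additive group generated by the matrices $Q(b)$ for legal $b$.

A *configuration* is a finite set of typed points with a family of subsets, called *blocks*, such that:

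(i) Every block has at least two points and a legal type vector.

(ii) Two blocks intersect in a block or in at most one point.

(iii) There is no chain $B_1\subsetneq B_2\subsetneq B_3$ of blocks.

The *graph* of a configuration joins two points when they lie in a common block. For a typed graph or a configuration $Z$, let $Q(Z)$ count the ordered adjacent pairs by their types. A union of configurations whose graphs have no common edge is again a configuration, and $Q$ is additive on such unions.

Blocks are allowed to be nested. This is what permits subtraction in the next theorem, and it is the reason for going beyond matroids.

**Theorem 4:** For every $R\in\mathcal A$ and every integer $c\ge1$, there is a configuration $Z$ such that $Q(Z)-R$ is an integer multiple of $c\Gamma$.

**Proof:** Let $b$ be a legal vector with at least two points, and let $\kappa\ge2$. Choose a prime $p\ge\max(\kappa,\sum_ub_u)$ and an integer $s$ with $s\gamma\ge pb$. Choose a subset $I\subseteq\mathbb F_p$, and assign types to its elements so that it has type vector $b$.

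Take as points the polynomials $c_2x^2+c_1x+c_0$ over $\mathbb F_p$ with $c_2\in I$, each having the type of $c_2$. For $1\le x\le\kappa$ and $y\in\mathbb F_p$, the polynomials taking the value $y$ at $x$ have type vector $pb$. Add new points, used nowhere else, to make this set into a block $B_{x,y}$ of type vector $s\gamma$.

Two of these blocks with the same $x$ are disjoint. Two with different $x$ meet in a set of type vector $b$, which we also declare a block. Any three distinct blocks $B_{x,y}$ have at most one common point. We have therefore defined a configuration, and by inclusion and exclusion its matrix is

$$\kappa p\,Q(s\gamma)-\binom\kappa2p^2\,Q(b). \tag{4}$$

Call a matrix *attainable* if it is congruent to some $Q(Z)$ modulo $\mathbb Z\Gamma$. Sums of attainable matrices are attainable. Note that $Q(s\gamma)=s^2\Gamma-sD$.

A single block of type vector $\gamma$ attains $-D$. With $b=\gamma$, $\kappa=4$ and $s=p$, formula (4) attains $(-4p^2+6p^2)D=2p^2D$. Hence every integer multiple of $D$ is attainable.

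For general $b$ and $\kappa=2$, formula (4) attains $-2psD-p^2Q(b)$. Adding $2psD$ and $p^2-1$ single blocks of type vector $b$, we get a configuration $Z_b$ with $Q(Z_b)+Q(b)\in\mathbb Z\Gamma$.

Now $c$ copies of $Z_b$ and $c-1$ single blocks give $-Q(b)$ modulo $\mathbb Zc\Gamma$, while one block gives $Q(b)$. Legal vectors with fewer than two points have $Q(b)=0$. Disjoint unions thus give all of $\mathcal A$. □

We need the following special case of a theorem of Keevash [7, Theorem 3.2]. The *degree vector* of a vertex lists its numbers of neighbors of each type.

*Let $H$ be a typed graph on $q$ vertices, with all entries of $Q(H)$ positive, and let $\Delta$ be fixed. Let $G$ be a typed graph whose type classes are sufficiently large and have sizes within a factor $2q$ of each other, and whose complement has maximum degree at most $\Delta$. Suppose that $Q(G)$ is an integer multiple of $Q(H)$, and that the degree vector of each vertex of $G$ is an integer combination of degree vectors of vertices of the same type in $H$. Then the edges of $G$ can be partitioned into type preserving copies of $H$.*

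The density and typicality hypotheses of [7] follow here from the bound on the complement.

**Theorem 5:** There is a configuration whose graph is complete and whose points have total weight $w$.

**Proof:** We first show that $Q(v)\in\mathcal A$ for every $v\in\mathbb Z^U$ of weight $w$ with sufficiently large entries. Let $g=\gcd U$, and let $\sigma\in\mathbb Z^U$ have weight $g$. By (1), $g$ divides $w$. For $t\in L\cup\{w\}$ put

$$b(t)=v+\frac{t-w}{g}\,\sigma .$$

This vector has weight $t$, so it is legal for $t\in L$. The entries of $Q(b(t))$ are polynomials of degree at most 2 in $t$. Hence (1) gives

$$Q(v)=Q(b(w))=\sum_{t\in L}\mu_tQ(b(t))\in\mathcal A. \tag{5}$$

Next we choose $H$. Take disjoint blocks with type vectors $\gamma$ and $\gamma+\mathbf e_u$ for $u\in U$, where $\mathbf e_u$ is a unit vector. These vectors are legal. For each type, the degree vectors of the vertices of that type generate $\mathbb Z^U$, because their differences include every $\mathbf e_u$. By Theorem 4 we can add a disjoint configuration so that the union $H$ satisfies $Q(H)=c\Gamma$ for an integer $c$. Since $H$ has edges, $c\ge1$.

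Let $v_0$ be $(w/g)\sigma$ plus a large multiple of $\gamma$, and put $v_N=v_0+N\gamma$. By (5), the matrices $R_0=Q(v_0)$ and $R_1=Q(v_1)-Q(v_0)$ lie in $\mathcal A$. Expanding gives

$$Q(v_N)=R_0+NR_1+N(N-1)\Gamma. \tag{6}$$

Let $Z_0,Z_1$ be the configurations that Theorem 4 gives for $R_0,R_1$ and $c$. Let $N$ be a large multiple of $c$, and let $V$ be a set with type vector $v_N$.

Place one copy of $Z_0$ and $N$ copies of $Z_1$ in $V$, preserving types, with no common edges and with maximum degree bounded independently of $N$. This can be done greedily. Suppose that each copy has at most $a$ points, and stop using a point once it lies in $2a$ copies. At most $(N+1)/2$ points are lost, while each type has at least $N$ points. The graph placed so far has bounded degree, so the remaining points contain an independent set with the types needed for the next copy.

Let $G$ consist of the pairs of $V$ not yet covered. By (6), $Q(G)$ is an integer multiple of $c\Gamma=Q(H)$. The condition on degree vectors holds by the choice of $H$. The ratios of the class sizes tend to the ratios of the entries of $\gamma$, which are at most the order of $H$. Keevash's theorem therefore partitions $G$ into copies of the graph of $H$.

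The blocks of all the copies of $H$, $Z_0$ and $Z_1$ form the required configuration on $V$. □

**Theorem 6:** If $w$ is 2-dependent on $L$, then $(L,w)$ has witnesses of ratio at least $3-\varepsilon$, for every $\varepsilon>0$.

**Proof:** Take the configuration of Theorem 5 on the set $V$. Call a block *large* if it properly contains another block. By (iii), large blocks are maximal.

We add points of weight 0. To each large block $B$ add a new point $x_B$, and add three further points $o_1,o_2,o_3$. Then declare every pair that is not yet in a block to be a block. Such a pair contains a point of weight 0, so its weight is in $L$.

Let $E$ be the enlarged set. The empty set, the singletons, the blocks and $E$ form a closure system $\mathcal F$, by (ii) and (iii). The weight of $E$ is $w$, and all other members have weight in $L$.

List $o_1,o_2,o_3$ first, then the points $x_B$, then $V$. We check that $\mathcal F$ is orderly of rank 3. Every block containing some $o_j$ has exactly two points, and this gives (a).

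Let $i$ and $T$ be as in (b), and put $F=\mathrm{cl}(T\cup\{i\})$. Since $T\cup\{i\}\notin\mathcal F_i$, the set $F$ contains a point $j_0<i$ outside $T$. In particular $T$ is not empty. There are three cases.

1. $F=E$. Every pair lies in a block, so $|T|\ge2$. Since $i\notin\mathrm{cl}(T)$, one of $o_1,o_2,o_3$ is missing from $T$. Adding it gives a set that lies in no block, and so has closure $E$.
2. $F$ is a block that is not large. Any two of its points have closure $F$, so $j=j_0$ serves.
3. $F$ is large. The point $x_F$ together with any other point of $F$ has closure $F$. Also $x_F$ is the first point of $F$, so it precedes $i$. Take $j=j_0$ if $x_F\in T$, and $j=x_F$ otherwise.

Corollary 3.2 now gives the witnesses. Adding a constant to them undoes the translation of $L$ and $w$. □

## 5. Ranks of matrices with few distinct entries

Let $f$ be a witness with $K$ variables and degree $d$. Expand it as

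$$f(z)=\sum_{|S|\le d}c_S\prod_{s\in S}(1-z_s). \tag{7}$$

Part (a) of the next theorem is the standard modular argument (compare [3,4]), and is included for completeness. Part (b) is its converse for $s=2$.

**Theorem 7:** Let $L$ be a finite set of integers, and let $w\notin L$ be an integer.

(a) If $w$ is not $s$-dependent on $L$, then $N_{L,w}(r)=O(r^s)$.

(b) If $w$ is 2-dependent on $L$, then $N_{L,w}(r)\ge r^{3-o(1)}$, even for symmetric matrices.

**Proof:** (a) The vector $(1,w,\dots,w^s)$ is nonzero in the quotient of $\mathbb Z^{s+1}$ by the vectors $(1,t,\dots,t^s)$, $t\in L$. Some homomorphism from this finitely generated abelian group to a group $\mathbb Z/p^a\mathbb Z$, with $p$ prime, does not vanish on it. Thus there is an integer polynomial $\varphi$ of degree at most $s$ that vanishes modulo $p^a$ on $L$ but not at $w$.

Apply $\varphi$ to every entry of an admissible matrix of rank at most $r$. The result has rank at most $1+r+\dots+r^s$. After division by the largest power of $p$ dividing $\varphi(w)$, it is congruent modulo $p$ to a nonzero multiple of the identity. It is therefore nonsingular.

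(b) Take a witness from Theorem 6. For $x,y\in\{1,\dots,q\}^K$, put

$$M(x,y)=\sum_{|S|\le d}c_S\,[x_S=y_S],$$

where the bracket is 1 if $x$ and $y$ agree on $S$, and 0 otherwise. By (7), $M(x,y)$ is the value of $f$ at the vector marking the coordinates where $x$ and $y$ differ. So $M$ is symmetric, has diagonal $w$, and has all other entries in $L$.

Its order is $q^K$, and its rank is at most $2^Kq^d$. Letting $q$ grow gives $N_{L,w}(r)=\Omega(r^{K/d})$, where $K/d\ge3-\varepsilon$. □

**Corollary 7.1:** For every finite set $L$ of integers and every integer $w\notin L$, either $N_{L,w}(r)=O(r^2)$ or $N_{L,w}(r)\ge r^{3-o(1)}$.

**Corollary 7.2:** Let $L$ consist of three integers. Then $N_{L,w}(r)=r^{3-o(1)}$ if and only if the three numbers

$$\prod_{t'\in L\setminus\{t\}}\frac{w-t'}{t-t'},\qquad t\in L,$$

are integers. Otherwise $N_{L,w}(r)=\Theta(r^2)$ if $w$ is 1-dependent on $L$, and $N_{L,w}(r)=\Theta(r)$ if it is not.

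**Proof:** These numbers are the unique real solution of (1) for $s=2$. Applying $\prod_{t\in L}(x-t)$ to the entries always gives $N_{L,w}(r)=O(r^3)$, and trivially $N_{L,w}(r)\ge r$. Bukh [3] proved that for integer entries, 1-dependence (in his terms, a primitive linear relation on $L-w$) implies $N_{L,w}(r)=\Omega(r^2)$. The rest is Theorem 7. □

**Example:** For $L=\{5,7,12\}$ and $w=0$, the three numbers are $6,-6,1$. Hence there are matrices of order $N$ and real rank $N^{1/3+o(1)}$ with zero diagonal and all other entries in $\{5,7,12\}$.

## 6. Learnability of concepts with few admissible values

We now turn witnesses into lower bounds that hold for every representation. The last step of the following proof is the usual obstruction to learning with one sided error [11,12].

**Theorem 8:** If $(L,w)$ has a witness of ratio $\lambda$ for some $w\notin L$, then the sample complexity of $\mathcal C(L,k)$ is $\Omega(n^{k\lambda})$.

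**Proof:** Write the witness as in (7), so that $\lambda=K/d$. Consider the $N=q^{kK}$ tuples $x=(x^1,\dots,x^k)$ with $x^i\in\{1,\dots,q\}^K$. Encode $x$ by the vector $\xi(x)$ of boolean variables

$$\xi_{i,S,\tau}=[x^i_S=\tau],\qquad 1\le i\le k,\quad |S|\le d,\quad \tau\in\{1,\dots,q\}^S .$$

There are at most $k2^Kq^d$ variables. Take the largest $q$ for which this is at most $n$, and set unused variables to 0. Then $N=\Omega(n^{k\lambda})$.

For each tuple $y$, define a polynomial of degree at most $k$ by

$$P_y=\sum_{|S|\le d}c_S\prod_{i=1}^k\xi_{i,S,y^i_S}.$$

Then $P_y(\xi(x))=f(z)$, where $z_s=0$ exactly when $x^i_s=y^i_s$ for all $i$. So the concept defined by $P_y$ contains $\xi(x)$ if and only if $x\ne y$.

Give this concept the uniform distribution on those $N-1$ vectors. A sample that omits $\xi(x)$ is also a possible sample for the concept defined by $P_x$, so the learner must reject $\xi(x)$. To accept more than half of the distribution, it needs more than $(N-1)/2$ examples. □

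**Theorem 9:** Let $L=\{t_0,t_1,t_2\}$ consist of three distinct real numbers, and let $\theta=(t_2-t_0)/(t_1-t_0)$. The sample complexity of $\mathcal C(L,k)$ is $n^{3k-o(1)}$ if $\theta$ is rational, and $\Theta(n^{2k})$ if $\theta$ is irrational.

**Proof:** For the upper bounds we use the result of [2] that solution sets of systems of equations of degree at most $d$ are learnable from $O(n^d)$ examples. The product equation gives $O(n^{3k})$ in all cases.

Let $\theta$ be rational. An invertible affine change of $L$ does not alter the class, so we may assume that $L$ is integer. Choose an integer $w\notin L$ congruent to $t_0$ modulo $(t_1-t_0)(t_2-t_0)(t_2-t_1)$. The three numbers of Corollary 7.2 are integers when $w$ is replaced by $t_0$, and the congruence shows that they are integers for $w$ as well. Thus $w$ is 2-dependent on $L$, and Theorems 6 and 8 give the lower bound.

Let $\theta$ be irrational. Regard $\mathbb R$ as a vector space over $\mathbb Q$, and choose a complement to the span of $t_1-t_0$ and $t_2-t_0$. Splitting the coefficients of $P-t_0$ gives

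$$P-t_0=(t_1-t_0)P_1+(t_2-t_0)P_2+P_3,$$

where $P_1,P_2$ have rational coefficients and $P_3$ has coefficients in the complement. On boolean vectors, $P\in L$ is equivalent to

$$P_3=0,\qquad P_1^2=P_1,\qquad P_2^2=P_2,\qquad P_1P_2=0 .$$

These equations have degree at most $2k$. For the lower bound, $t_0+(t_1-t_0)(2-z_1-z_2)$ is a witness of ratio 2, with $w=2t_1-t_0\notin L$. □

Since Theorem 3 holds in every rank, it also gives sharp exponents for some larger sets of values.

**Theorem 10:** Let $L=\{0,1,\dots,m-2,b\}$, with integers $b\ge m\ge3$. The sample complexity of $\mathcal C(L,k)$ is $n^{mk-o(1)}$.

**Proof:** By [13], for some $v>b$ there is a family of $b$-subsets of a $v$-set that covers every $(m-1)$-subset exactly once. These subsets, the sets of size at most $m-2$, and the whole set are the flats of a matroid of rank $m$. Give every point weight 1, and apply Corollary 3.2 and Theorem 8 with $w=v$. The product equation gives the upper bound. □

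## 7. Concluding remarks

For concepts with three admissible values, no change of representation lowers the exponent obtained from pseudo boolean equations. The reason is that boolean functions of low degree realize, asymptotically, the dependence structure of every matroid.

Two questions remain open. We have not determined whether the $o(1)$ terms can be removed. We have also not proved that $s$-dependence implies $N_{L,w}(r)\ge r^{s+1-o(1)}$ when $s\ge3$. By Corollary 3.2, it would suffice to construct one finite orderly system of rank $s+1$ with the appropriate weights.
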